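# Utility Scales and Price Ladders: A Dichotomy for Computing the Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Kapoor reduced maximum flow to the computation of equilibrium prices in the linear Fisher market. We ask whether this reduction can be reversed when the market contains no large numbers: all budgets and supplies are one, and the utilities come from a fixed finite set $A$ of at least two non-negative rationals. We settle the question for every $A$. For some sets, the prices have polynomially bounded denominators and can be read from one minimum cut with polynomially bounded capacities. The problem is then equivalent to bipartite matching and lies in NC. For all other sets, it is P-complete to decide whether a given good costs more than one. Which case holds is decidable. The sets $\{1,2,3\}$ and $\{1,2,3,7\}$ are of the first kind, while $\{1,2,3,4\}$ and $\{1,2,3,6\}$ are of the second. The hardness concerns exact prices, since inverse polynomial accuracy is achievable in NC for every $A$.

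## 1 Introduction

We study the computation of exact equilibrium prices in the Fisher market with linear utilities. Eisenberg and Gale [9] showed that these prices exist and are unique. Devanur et al. [8] computed them combinatorially in polynomial time, and Orlin [17] did so in strongly polynomial time.

Garg and Kapoor [12] reach the exact prices by repeatedly rolling back the prices of an auction and halving its bid increment. They also give evidence that the problem is difficult, by reducing maximum flow to it. In that reduction the capacities become budgets and supplies.

The complexity of flows depends on how the capacities are written. With binary capacities the problem is P-complete [13, 16]. With unary capacities it reduces to bipartite matching [5], which has recently been placed in NC [6, 15]. The reduction of [12] therefore gives P-hardness only for markets with exponentially large numbers. This suggests a question: *is a market with small numbers just a flow problem with small numbers?*

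We consider the most restricted form of this question. Every buyer has one unit of money, every good has one unit of supply, and the buyers rate the goods on a fixed finite *scale* $A$. The answer depends on the arithmetic of $A$, and we determine it for every scale.

A buyer who is indifferent between two goods fixes the ratio of their prices. A chain of such buyers gives a walk on the real line whose steps are ratios of values in $A$. The walk is confined, because no two prices differ by more than the factor $\max A/\min A$. We call the scale *tame* if the walk reaches only a discrete set of points, and *wild* otherwise. Our results are the following.

- For a tame scale, the reduction can be reversed. One minimum cut with polynomially bounded capacities gives the exact prices, and the problem is equivalent to bipartite matching. A logarithmic number of roll-backs also suffices.
- For a wild scale, the problem is P-complete. Unless P = NC, it has no NC reduction to flows with unary capacities. To our knowledge, this is the first P-hardness result for linear Fisher markets without large numbers.
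- Tameness is decidable. Every scale with at most three values is tame. A scale $a_1<a_2<a_3<a_4$ is wild exactly when $a_1a_4\le a_2a_3$ and the ratios $a_4/a_2$ and $a_4/a_3$ are multiplicatively independent.

Thus ratings from one to three give a matching problem, and ratings from one to four give a P-complete problem. Raising the top rating from 4 to 5 or 6 keeps the problem P-complete. Raising it to 7 gives a matching problem again.

The closest classification by utility values that we know concerns Hylland–Zeckhauser markets, where buyers also have a unit-demand constraint. There, two values allow a polynomial algorithm [22], and three give PPAD-completeness [18].

Our proofs use ideas from three areas.

- The hardness proof ends with a variant of the reduction of [12]. It first writes a large number as a sum of small fractions, an idea used by Wojtczak [23] for rational knapsack problems. His fractions use many different primes. Ours are confined to the primes of $A$, and consecutive ones must be linked by an indifferent buyer.
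- The cut construction combines known tools: the dual of the Eisenberg–Gale program [7], an error bound similar to that of [11], and the level networks of [1, 19].
- The decision procedure is a continuous version of the subtractive method for Fine–Wilf theorems with several periods [4, 10, 21]. Its last step is the rational independence of Arnoux–Rauzy frequencies (see [2, 3]). We include a proof of the form we need.

Section 2 defines the model and states the dichotomy. Section 3 shows how to tell the two kinds of scale apart. Section 4 treats tame scales, and Section 5 treats wild ones.

## 2 Market Model and Preliminaries

There are $n$ buyers and $m$ divisible goods, and we write $N=n+m$. All budgets and supplies equal one. Buyer $i$ has utility $v_{ij}\ge0$ per unit of good $j$. Every buyer has positive utility for some good, and every good has positive utility for some buyer.

Given positive prices $p$, let $\beta_i=\min\{p_j/v_{ij}:v_{ij}>0\}$. The pair $(i,j)$ is *tight* if $v_{ij}\beta_i=p_j$. A *spending at $p$* is a matrix $y\ge0$, supported on tight pairs, with $\sum_jy_{ij}=1$ for every $i$. Good $j$ *receives* $y_j=\sum_iy_{ij}$. The prices form an equilibrium if some spending has $y_j=p_j$ for all $j$. We denote the unique equilibrium prices by $p^*$, with corresponding values $\beta^*$ and an equilibrium spending $y^*$. Note that $\sum_jp_j^*=n$.

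A *scale* is a finite set $A$ of at least two non-negative rationals. After multiplying by a constant, we may assume they are integers. An *$A$-market* is a market with all $v_{ij}\in A$. The problem $\mathrm{Price}(A)$ asks, given an $A$-market and a good $g$, whether $p^*_g>1$. Hidden constants may depend on $A$.

Put $\ell=\min A$, $h=\max A$ and $R=h/\ell$, with $R=\infty$ if $\ell=0$. The *ratios* of $A$ are the numbers $h/a$ with $a\in A$ and $0<a<h$.

The *ladder* of $A$ is the undirected graph on the real numbers $x$ with $1\le x\le R$, in which two points are adjacent if their quotient is a ratio. Let $O_A$ be the component of the point 1. The scale is *tame* if every bounded interval contains finitely many points of $O_A$, and *wild* otherwise.

**Theorem 1.** *Fix a scale $A$.*

*(a) Suppose $A$ is tame. Then the equilibrium prices of $A$-markets have denominators $N^{O(1)}$. In logarithmic space one can construct a network with integer capacities $N^{O(1)}$, and compute $p^*$ from any minimum cut of it. The problem $\mathrm{Price}(A)$ is equivalent to bipartite perfect matching under logspace Turing reductions, and $p^*$ can be computed in NC.*

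*(b) Suppose $A$ is wild. Then $\mathrm{Price}(A)$ is P-complete under logspace many-one reductions. Moreover, for some $c>0$ there are arbitrarily large $A$-markets with a good $g$ such that $1<p_g^*\le1+2^{-N^c}$.*

We use the following known facts.

- **(F1)** Iterated multiplication and division of binary integers can be done in logarithmic space [14].
- **(F2)** A path between two connected vertices of an undirected graph can be found in logarithmic space [20].
- **(F3)** Deciding whether a network with binary capacities has a flow of a given value is P-complete under logspace reductions [13, 16].
- **(F4)** With unary capacities, that problem reduces in logarithmic space to bipartite perfect matching [5], which is in NC [6, 15].

## 3 Tame and Wild Scales

Two rationals $r,r'>1$ are *multiplicatively independent* if $\ln r/\ln r'$ is irrational.

**Theorem 2.** *It is decidable whether a given scale is tame. In particular:*

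*(a) A scale containing $0$ is tame if and only if all its ratios are powers of one rational number.*

*(b) Every scale with at most three values is tame.*

*(c) A scale $a_1<a_2<a_3<a_4$ is wild if and only if $a_1a_4\le a_2a_3$ and the ratios $a_4/a_2$, $a_4/a_3$ are multiplicatively independent.*

The basic source of wildness is an irrational rotation.

**Lemma 1.** *Let $r,r'$ be multiplicatively independent ratios with $rr'\le R$. Then the point 1 has an infinite component in the part of the ladder on $[1,rr')$.*

*Proof.* Move from $x$ to $xr$ if $x<r'$, and to $x/r'$ otherwise. These moves stay in $[1,rr')$. After $k$ moves from 1, the position is $r^\alpha(r')^{-\alpha'}$ with $\alpha+\alpha'=k$. By independence, these positions are distinct. ∎

When $\ell>0$ we pass to logarithms. A *state* is a pair $(L,\Delta)$, where $\Delta\subset(0,L)$ is a finite set of *lengths*. Its graph has vertex set $[0,L]$, and two points are adjacent if their distance is in $\Delta$. The state is *infinite* if the component of $0$ is infinite.

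The reflection $x\mapsto L-x$ is an automorphism of this graph. Adding the edge $\{0,L\}$ therefore does not change whether that component is finite. Hence $A$ is wild if and only if the state

$$L=\ln R,\qquad \Delta=\{\ln(h/a):a\in A,\ \ell<a<h\}$$

is infinite.

For $|\Delta|\ge2$, we define a *fold* as follows. Let $d=\min\Delta$. Replace $L$ by $L'=L-d$, and replace each length $d'>d$ by $d'-d$. Keep $d$ if $d<L'$, and drop it otherwise. In terms of the scale, a fold replaces the top value $h$ by $a^2/h$, where $a$ is the second largest value. The new value is discarded if it is at most $\ell$.

**Lemma 2.** *A state is infinite if and only if its fold is infinite. The new component of $0$ is contained in the old one.*

*Proof.* Dropping $d$ removes at most the edge $\{0,L'\}$, so we may argue as if $d$ were kept. A new edge $\{x,x+d'-d\}$ corresponds to the old path $x,\ x+d',\ x+d'-d$. A new edge of length $d$ is also an old edge. This proves the containment.

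Conversely, map a point $y$ of the old component to $y$ if $y\le L'$, and to $y-d$ otherwise. Consider an old edge $\{x,y\}$ with $y=x+d'$. Then $x\le L'$. In the new graph, $y-d$ is equal or adjacent to $x$. If $y\le L'$, then $y$ is adjacent to $y-d$. So the map sends the old component into the new one, and it is at most two-to-one. ∎

The *slack* of a length $d$ is $L-d$. The *excess* of a state is

$$\mathrm{ex}(L,\Delta)=\sum_{d\in\Delta}(L-d)-L .$$

A fold lowers both $L$ and the slack of the smallest length by $d$, and leaves the other slacks unchanged. It therefore preserves the excess, unless a length is dropped or two lengths coincide. Dropping a length cannot lower the excess, because its slack is non-positive.

A *certificate* is a set $\Delta_0\subseteq\Delta$ that is linearly independent over $\mathbb Q$ and has $\mathrm{ex}(L,\Delta_0)\ge0$.

**Lemma 3.** *The following are equivalent: (i) the state is infinite; (ii) repeated folding never reaches $|\Delta|\le1$; (iii) some state in the folding sequence has a certificate.*

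*Proof.* A state with $|\Delta|\le1$ is finite, so (i) implies (ii) by Lemma 2.

Under (ii), the subtracted lengths have sum at most $L$ and hence tend to $0$. They are positive, and by Lemma 2 they lie in the original component of $0$. This gives (i).

Suppose (iii) holds. By Lemma 2, it suffices to show that $(L,\Delta_0)$ is infinite. Folding preserves linear independence, so no two lengths ever coincide, and the excess stays non-negative. A state with at most one length has negative excess. Thus $(L,\Delta_0)$ satisfies (ii), and so it is infinite.

It remains to derive (iii) from (ii). Eventually the number of lengths is a constant $k\ge2$, and we can follow them as $d_1,\dots,d_k$. Let $I$ be the set of indices that give the minimum infinitely often. Then $d_i\to0$ for $i\in I$. Let $L_\infty$ be the limit of $L$.

*Case $L_\infty>0$.* From some time on, only indices in $I$ give the minimum. The additive group generated by $\{d_i:i\in I\}$ then stops changing. It contains arbitrarily small positive numbers, so it is not cyclic. At every later time, two of these lengths are therefore linearly independent over $\mathbb Q$. Their sum is eventually at most $L$, and then they form a certificate.

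*Case $L_\infty=0$.* The slacks $\sigma_j=L-d_j$ are positive and tend to $0$. A slack changes only when its index gives the minimum, so $I$ contains every index. The excess is constant and tends to $0$, so it equals $0$. Hence

$$L=\sum_j\sigma_j,\qquad d_i=\sum_{j\ne i}\sigma_j .$$

The lengths and the slacks have the same rational span. So $\Delta$ is a certificate if the slacks are linearly independent.

Suppose they are not. Then there are integers $z_1,\dots,z_k$, not all equal, whose mean $\mu$ with weights $\sigma_j$ is an integer. (The coefficients of a linear relation give $\mu=0$.) This mean lies strictly between $\min z$ and $\max z$.

At a fold where $i$ gives the minimum, replace $z_i$ by $\mu$. The new entries are again not all equal. The new weight of index $i$ is $\sigma_i'=\sigma_i-\sum_{j\neq i}\sigma_j$. The new mean is the integer $\mu'=2\mu-z_i$, because

$$\sum_{j\ne i}(z_j-\mu')\sigma_j+(\mu-\mu')\sigma_i'=\sum_j(z_j-\mu)\sigma_j=0 .$$

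We can therefore repeat the replacement at every fold. Once every index has been replaced, the positive integer $\max z-\min z$ has decreased. This happens infinitely often, a contradiction. ∎

**Proof of Theorem 2.** Let $\ell=0$. If two ratios are multiplicatively independent, Lemma 1 shows that $A$ is wild. Otherwise the ratios generate a cyclic group. This group contains $O_A$, so $A$ is tame. This proves (a), and with it (b) and (c) for $\ell=0$.

Let $\ell>0$. Fold until $|\Delta|\le1$ or a certificate appears. By Lemma 3, this procedure stops with the correct answer. All quantities are logarithms of rationals, so comparisons and independence tests can be done exactly.

Three values give $|\Delta|\le1$, which proves (b). Four values give two lengths, with excess $\ln\bigl(a_2a_3/(a_1a_4)\bigr)$. If the lengths are dependent, the component of $0$ is a bounded subset of a cyclic group, hence finite. If they are independent, the excess is constant while both remain. A certificate then appears exactly when the initial excess is non-negative. This proves (c). ∎

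## 4 Exact Prices from a Single Minimum Cut

We first approximate the prices of an arbitrary market with unit budgets and supplies. We then show that, on a tame scale, the approximation can be rounded.

**Theorem 3.** *Let the utilities be integers in $[0,U]$, and let $J$ be a positive integer, with $U$ and $J$ given in unary. In logarithmic space one can construct a network with integer capacities $(NUJ)^{O(1)}$. From any minimum cut of it one can compute, in logarithmic space, prices $p$ with $|p_j-p_j^*|\le1/J$ for all $j$. Such prices can be computed in NC.*

Put $M=NU$. We have $p_j^*\le n$ and $\beta_i^*\le n$. The equilibrium utility of buyer $i$ is $1/\beta_i^*$, which is at most $mU$. Every price $p_j^*$ is at least some $\beta_i^*$. Hence

$$1/M\le p_j^*,\ \beta_i^*\le M. \tag{1}$$

Call positive vectors $(p,\beta)$ *feasible* if $v_{ij}\beta_i\le p_j$ for all $i,j$. Define

$$F(p,\beta)=\sum_jp_j-\sum_i\ln\beta_i,\qquad F^*=F(p^*,\beta^*).$$

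**Lemma 4.** *Every feasible pair satisfies $F(p,\beta)-F^*\ge\sum_j\bigl(\sqrt{p_j}-\sqrt{p_j^*}\bigr)^2$.*

*Proof.* If $y_{ij}^*>0$, then $\beta_i/\beta_i^*\le p_j/p_j^*$. Take logarithms and sum with weights $y_{ij}^*$. This gives

$$\sum_i\ln(\beta_i/\beta_i^*)\le\sum_jp_j^*\ln(p_j/p_j^*).$$

Now apply $\ln x\le2(\sqrt x-1)$ to each term on the right. ∎

**Proof of Theorem 3.** Let $\eta=1/(45NM^2J^2)$ and $\gamma=1+\eta$. Let $T$ be the least integer with $\gamma^T\ge M$. Then $T\le M/\eta$ and $\gamma^T\le2M$.

Restrict all variables to the grid $\{\gamma^k:|k|\le T\}$. By (1), we can round $p^*$ up and $\beta^*$ down to this grid. The result is feasible and has value at most $F^*+2n\eta$.

Create a node $(u,k)$ for every buyer or good $u$ and every level $-T<k\le T$. It represents the statement that the variable of $u$ is at least $\gamma^k$. Identify all levels $k\le-T$ with the source, and all levels $k>T$ with the sink. Add arcs of infinite capacity

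- from $(u,k)$ to $(u,k-1)$, and
- from $(i,k)$ to $(j,k+\lceil\log_\gamma v_{ij}\rceil)$, for $v_{ij}>0$ and $|k|\le T$.

The source sides of the finite cuts are then exactly the feasible grid points.

Join each good node $(j,k)$ to the sink with capacity $\gamma^k-\gamma^{k-1}$. Join the source to each buyer node $(i,k)$ with capacity $\ln\gamma$. The capacity of a finite cut now equals $F$ plus a constant.

Next, round the capacities of the first kind down to multiples of $\eta^2$, and replace $\ln\gamma$ by $\eta$. Each capacity changes by at most $\eta^2$, so each finite cut changes by at most $2TN\eta^2\le2NM\eta$. After division by $\eta^2$, the finite capacities are polynomially bounded integers. Infinity can be replaced by their sum plus one. By (F1), the construction takes logarithmic space.

A minimum cut gives a feasible point with

$$F-F^*\le2n\eta+4NM\eta\le5NM\eta .$$

By Lemma 4,

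$$|p_j-p_j^*|\le\sqrt{5NM\eta}\,\bigl(\sqrt{2M}+\sqrt M\bigr)\le1/J .$$

Finally, a node belongs to the smallest source side of a minimum cut if and only if a new unit arc from it to the sink raises the maximum flow value. By (F4), a minimum cut can be found with non-adaptive queries to bipartite perfect matching, and hence in NC. ∎

**Lemma 5.** *If $A$ is tame, the equilibrium prices of every $A$-market have denominators at most a bound $Q=N^{O(1)}$.*

*Proof.* Let $C$ be a component of the bipartite graph of pairs that are tight at $p^*$. Let $p_{\min}$ be the least price in $C$. Label each good $j$ of $C$ by $x_j=p_j^*/p_{\min}$, and each buyer $i$ of $C$ by $h\beta_i^*/p_{\min}$.

If $(i,j)$ is tight, the label of $i$ is $h/v_{ij}$ times the label of $j$. Every buyer values the cheapest good of $C$ at $\ell$ or more, so $\ell\beta_i^*\le p_{\min}$. These two facts show that all labels lie in $[1,R]$. They also show that the two labels of a tight pair are equal or adjacent in the ladder. Since one label is 1, all labels lie in $O_A$.

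Let $n_C$ be the number of buyers in $C$. They spend all their money in $C$, and no other buyer spends there. Thus

$$p_j^*=\frac{n_C\,x_j}{\sum_{j'\in C}x_{j'}} .$$

It suffices to find a common multiplier that turns the labels $x_j$ into integers of size $N^{O(1)}$.

If $\ell>0$, then $O_A$ is a fixed finite set of rationals, and a constant multiplier works.

If $\ell=0$, Theorem 2(a) shows that the labels are powers of a fixed fraction $r_1/r_2>1$. By (1), the exponents lie between $0$ and some integer $k=O(\log N)$. Multiplying by $r_2^k$ gives integers of size at most $r_1^k=N^{O(1)}$. ∎

**Proof of Theorem 1(a).** Apply Theorem 3 with $J=3Q^2$. Distinct fractions with denominators at most $Q$ differ by at least $1/Q^2$. So $p_j^*$ is the only such fraction within $1/J$ of $p_j$, and it can be found by enumeration. This gives the exact prices, the NC algorithm, and the reduction to matching.

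For the converse, take a bipartite graph with $n$ vertices on each side and no isolated vertex. Put $v_{ij}=h$ on its edges and $v_{ij}=\ell$ elsewhere. At unit prices, the tight pairs are exactly the edges. Hence unit prices form the equilibrium if and only if there is a fractional perfect matching, and so if and only if there is a perfect matching. Since the prices sum to $n$, this holds exactly when no price exceeds one. ∎

Lemma 5 also shortens the scheme of Garg and Kapoor. They show that the prices of a $(1+\epsilon)$-approximate equilibrium are within a factor $(1+\epsilon)^n$ of $p^*$ [12, Theorem 2], and they halve $\epsilon$ at each roll-back. On a tame scale, $\epsilon=1/(6n^2Q^2)$ is small enough for the rounding above. Thus $O(\log N)$ roll-backs suffice, whereas their general bound is linear in $n$.

## 5 Reduction from Max-flows with Binary Capacities

Throughout this section $A$ is wild. We build a small submarket, called a *purse*, that acts as a buyer whose budget is specified to exponentially fine precision. The first step is to find a point of the ladder with a large denominator.

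**Lemma 6.** *There is a finite constant $R_0\le R$ with the following property. Given $b\ge1$ in unary, one can compute in logarithmic space positive rationals $x_0=1,x_1,\dots,x_K$ such that:*

1. *for each $k<K$, the larger of $x_k,x_{k+1}$ divided by the smaller is a ratio of $A$;*
2. *$\max_kx_k/\min_kx_k<R_0$;*
3. *the denominator $D$ of $x_K$ is at least $2^b$.*

*Proof.* We first find a rational $R_0\le R$ such that the part of the ladder on $[1,R_0)$ has an infinite component containing a rational point $z$. If $\ell=0$, this follows from Theorem 2(a) and Lemma 1. If $\ell>0$, take $R_0=R$. The graph $O_A$ is infinite and connected, and has bounded degree. Deleting the point $R$ therefore leaves an infinite component.

Let $\pi_1,\dots,\pi_\nu$ be the primes that divide some positive value of $A$. Every point of this component has the form $z\prod_\iota\pi_\iota^{e_\iota}$. Call $\max_\iota|e_\iota|$ its *height*. An edge changes the height by at most a constant $c_0$.

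Put $b'=b+\lceil\log_2R_0\rceil$. Only finitely many points have height below $b'$. So some path from $z$ reaches height at least $b'$ while using only heights at most $b'+c_0$.

There are $b^{O(1)}$ points of the stated form in $[1,R_0)$ with height at most $b'+c_0$. By (F1) and (F2), we can construct the graph on these points and find such a path in logarithmic space. Divide all points of the path by $z$. Properties 1 and 2 follow.

Write $x_K=u/D$ in lowest terms. Then $\max(u,D)\ge2^{b'}$ and $u<R_0D$. Hence $D\ge2^b$. ∎

Fix such a sequence. The next lemma shows that a bounded number of coins of each value $x_k$ can pay any multiple of $1/D$, up to an integer.

**Lemma 7.** *Given an integer $I$, one can compute in logarithmic space positive integers $m_1,\dots,m_K=O(1)$ such that $m_kx_k\ge1$ for all $k$, and*

$$\sum_{k=1}^Km_kx_k\equiv I/D\pmod1 .$$

*Proof.* For $k<K$, put $w_k=h\min(x_k,x_{k+1})$. By property 1, $w_k=a\max(x_k,x_{k+1})$ for some $a\in A$. So $w_k$ is an integer multiple of both $x_k$ and $x_{k+1}$. Also $w_k\le W$, where $W=\lceil hR_0\rceil$.

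With $x_K=u/D$ as above, choose an integer $\lambda$ with $\lambda u\equiv I\pmod D$. This can be done in logarithmic space. Indeed, $u$ is a product of fixed primes $\pi$ that do not divide $D$. An inverse of $\pi$ modulo $D$ is the unique integer of the form $(1+tD)/\pi$ with $0\le t<\pi$. We multiply $I$ by the appropriate powers of these inverses, using (F1).

Put $X=\lambda x_K$, so that $X\equiv I/D\pmod1$. Set $\rho_K=0$. For $k<K$, let $\rho_k$ be the unique number with

$$\rho_k-X\in w_k\mathbb Z,\qquad 0\le\rho_k-2W(K-k)<w_k .$$

For $1\le k\le K$, both $\rho_{k-1}-X$ and $\rho_k-X$ are integer multiples of $x_k$. (For $k=K$, note that $\rho_K-X=-\lambda x_K$.) Hence

$$m_k=(\rho_{k-1}-\rho_k)/x_k$$

is an integer. It satisfies $W\le m_kx_k\le3W$, and so $m_k\le3WR_0$.

The sum $\sum_km_kx_k$ telescopes to $\rho_0$. Since $w_0$ is an integer multiple of $x_0=1$, we have $\rho_0\equiv X\pmod1$. ∎

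### Purses

The market will have some *public* goods, each with *reference price* one. Let $G_0$ be a non-empty set of public goods, and let $\theta\in[0,2]$ be a multiple of $1/D$. We define a *purse of amount $\theta$ attached to $G_0$*.

Apply Lemma 7 with $I=-\theta D$, and write $\rho_k=\sum_{k'>k}m_{k'}x_{k'}$. Define the integers

$$\tau_0=\rho_0+\theta,\qquad \tau_k=\lceil\rho_k\rceil\quad(1\le k\le K).$$

Since $\rho_k\ge\rho_{k+1}+1$, we have

$$\tau_{k+1}<\rho_k\le\tau_k\qquad(0\le k<K). \tag{2}$$

The purse consists of the following goods and buyers.

- For $1\le k\le K$, it has a group $G_k$ of $m_k$ *private* goods, each with reference price $x_k$.
- For $0\le k<K$, it has a group $B_k$ of $\tau_k-\tau_{k+1}$ buyers.

Suppose the larger of $x_k,x_{k+1}$ is $h/a$ times the smaller. A buyer in $B_k$ has utility $h$ for the goods in the dearer of the groups $G_k,G_{k+1}$, and utility $a$ for those in the cheaper group. Its utility for every other good in the market is $\ell$.

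A purse has $O(K)$ buyers and goods. All purses use the same sequence $x_0,\dots,x_K$. Let $q$ be the vector of reference prices. By property 2 of Lemma 6,

$$h/\max_kx_k>\ell/\min_kx_k .$$

Consequently, the goods that are tight at $q$ for a buyer in $B_k$ are exactly those in $G_k\cup G_{k+1}$.

**Lemma 8.** *Suppose that a spending at $q$ gives every private good of a purse its reference price. Then the buyers of that purse spend exactly $\theta$ on $G_0$. Conversely, for every division of $\theta$ among the goods of $G_0$, these buyers can spend their budgets on tight pairs so as to realize that division and give each of their private goods its reference price.*

*Proof.* The purse has $\tau_0$ buyers. Its private goods have total reference price $\rho_0$, and they are tight only for these buyers. The amount left for $G_0$ is $\tau_0-\rho_0=\theta$.

For the converse, let $B_k$ spend $\tau_k-\rho_k$ on $G_k$ and $\rho_k-\tau_{k+1}$ on $G_{k+1}$. By (2) these amounts are non-negative, and they sum to $|B_k|$. For $k\ge1$, the group $G_k$ receives $\rho_{k-1}-\rho_k=m_kx_k$ in total, which we divide equally. (For $k=K$ this uses $\tau_K=\rho_K=0$.) The group $G_0$ receives $\theta$, which we may divide as we wish. ∎

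We also need to know which price rises when $q$ fails to be an equilibrium.

**Lemma 9.** *Let $q$ be positive prices with $\sum_jq_j=n$. Suppose that a spending $y$ at $q$ satisfies $y_g=q_g+\delta$ for one good $g$, and $y_j\le q_j$ for all $j\ne g$. Then either $p^*=q$, or $q_g<p_g^*\le q_g+\delta$.*

*Proof.* Suppose $p^*\ne q$. The two vectors have the same sum, so the set $H=\{j:p_j^*>q_j\}$ is non-empty.

Let buyer $i$ spend on a good $j\in H$ in equilibrium. If some $k\notin H$ were tight for $i$ at $q$, we would have

$$v_{ik}/p_k^*\ge v_{ik}/q_k\ge v_{ij}/q_j>v_{ij}/p_j^*,$$

which is impossible. Hence $i$ spends its whole budget on $H$ under $y$. It follows that $\sum_{j\in H}p_j^*\le\sum_{j\in H}y_j$, that is,

$$0<\sum_{j\in H}(p_j^*-q_j)\le\sum_{j\in H}(y_j-q_j).$$

Only $g$ can contribute a positive term on the right. So $g\in H$ and $p_g^*-q_g\le\delta$. ∎

### The reduction

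**Proof of Theorem 1(b).** Membership in P follows from [8].

For hardness, take a loopless network $(V,E)$ with binary capacities $c_e$, a source $s$, a sink $t$ and a required flow value $f$. Apply Lemma 6 with $2^b\ge f+\sum_ec_e$. Put $f_s=f$, $f_t=-f$, and $f_u=0$ for all other vertices $u$. Construct the following market.

- Each vertex $u$ has a public good $g_u$.
- Each arc $e=(u,w)$ has a purse of amount $c_e/D$, attached to $\{g_u,g_w\}$.
- Each vertex $u$ has a purse attached to $\{g_u\}$, of amount
$$1+\frac1D\Bigl(f_u-\sum_{e\text{ leaving }u}c_e\Bigr).$$

All the amounts lie in $[0,2]$. They sum to $|V|$, so $\sum_jq_j=n$. This is an $A$-market, and by Lemmas 6 and 7 it can be constructed in logarithmic space.

Consider the spendings at $q$ that give all private goods their reference prices. By Lemma 8, their effect on the public goods is described by an arbitrary choice of numbers $\varphi_e\in[0,c_e]$. The purse of $e=(u,w)$ spends $\varphi_e/D$ on $g_w$ and $(c_e-\varphi_e)/D$ on $g_u$. The good $g_u$ then receives

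$$1+\frac1D\Bigl(f_u-\sum_{e\text{ leaving }u}\varphi_e+\sum_{e\text{ entering }u}\varphi_e\Bigr).$$

Thus $q$ is the equilibrium if and only if the network has a flow of value $f$. In that case $p^*_{g_s}=1$.

Suppose there is no such flow. The choice $\varphi=0$ gives $g_s$ the amount $1+f/D$, and gives every other good at most its reference price. Lemma 9 yields

$$1<p_{g_s}^*\le1+f/D. \tag{3}$$

So $p^*_{g_s}>1$ exactly when there is no flow of value $f$. By (F3) and the closure of P under complement, $\mathrm{Price}(A)$ is P-hard.

For the last assertion, take $V=\{s,t\}$, $E=\emptyset$ and $f=1$, and let $b$ grow. The market has $N=O(K)=b^{O(1)}$ buyers and goods, and (3) gives $1<p_{g_s}^*\le1+2^{-b}$. ∎

For the scale $\{1,2,3,4\}$, the rotation of Lemma 1 reaches height $\Omega(K)$ in $K$ steps. The last construction then gives a price that exceeds one by at most $2^{-\Omega(N)}$. Its denominator is therefore $2^{\Omega(N)}$. So the exponential precision that [12] allows for rounding to exact prices is needed even with unit budgets, unit supplies and ratings from one to four.
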